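# Diagnosing Gaussian VAE Models Beyond the Manifold Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai and Wipf (2019) showed that for data on a smooth manifold, the Gaussian encoder of a variational autoencoder (VAE) can match the true posterior as the decoder variance vanishes. We determine how far the manifold assumption can be relaxed, allowing any latent dimension and any learned prior. Gaussian VAEs approach the cost attainable with an unrestricted encoder if and only if typical magnifications of the data approach products of Lebesgue, Gaussian and point measures. For Ahlfors regular data, a summable rate of convergence forces the data onto countably many $C^1$ manifolds. For regular data of non-integer dimension $s$, lowering the inference gap to $\varepsilon$ at small decoder variance costs at least $\frac12(\lceil s\rceil-s)\log\log(1/\varepsilon)-O(1)$ nats of likelihood. This is sharp up to the additive constant when the data span $\lceil s\rceil$ dimensions. Optimal VAEs on such data therefore keep a positive inference gap, with or without a second stage.

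**Keywords:** Variational Autoencoder, Inference Gap, Manifold Hypothesis, Tangent Measure

## 1. Introduction

Let $\mu$ be a compactly supported probability measure on $\mathbb R^d$ from which data are drawn. Dai and Wipf (2019) study data with a positive density on a manifold diffeomorphic to $\mathbb R^r$. We assume no such structure.

A VAE (Kingma and Welling, 2014; Rezende et al., 2014) consists of a prior $\Pi$ on $\mathbb R^\kappa$, a decoder $p(x|z)=\mathcal N(x\,|\,f(z),\gamma I)$ and an encoder $q_x(dz)$. Write $p(x)$ for the model density and $p_x(dz)$ for the true posterior. The cost is

$$\mathcal L=\underbrace{\int-\log p(x)\,\mu(dx)}_{\mathrm{NLL}}+\underbrace{\int \mathrm{KL}[q_x\|p_x]\,\mu(dx)}_{K},\tag{1}$$

and we call $K$ the *inference gap*.

On a manifold, Dai and Wipf (2019, Section 2) construct Gaussian encoders and decoders with $\gamma\to0$ for which $\mathrm{KL}[q_x\|p_x]\to0$ and the model converges to $\mu$. They conclude that Gaussian assumptions need not be what limits a VAE, and they propose learning the latent distribution with a second VAE.

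They also observe that on singular data, good and bad solutions alike can drive $\mathcal L$ to $-\infty$. We therefore compare models at equal $\gamma$. With an unrestricted encoder, the optimal cost is

$$\mathcal L_0(\gamma)=\min_\nu\int-\log\big(\nu*\mathcal N(0,\gamma I)\big)(x)\,\mu(dx),\tag{2}$$

where $\nu$ ranges over probability measures on $\mathbb R^d$. Our question is for which $\mu$ Gaussian encoders can approach this value.

Section 2 gives a necessary and sufficient condition, and shows that for regular data a summable rate implies a form of the manifold hypothesis. Section 3 finds the trade-off between the two terms of (1) in non-integer dimension. Section 4 shows that these results describe the limits of the two-stage VAE. Section 5 discusses related work and limitations.

## 2. Impact of Gaussian Assumptions on General Data

We use a broad model class, so that our lower bounds do not depend on network capacity.

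**Definition 1.** A *Gaussian VAE* has any latent dimension $\kappa$, any prior $\Pi$ on $\mathbb R^\kappa$, and a decoder $\mathcal N(f(z),\gamma I)$ with $f$ Borel. Its encoder $q_x$ is a nondegenerate Gaussian whose mean and full covariance are Borel functions of $x$. Following Dai and Wipf, we call it *$\kappa$-simple* if $\Pi=\mathcal N(0,I)$. The *Gaussian excess* is

$$\Delta(\gamma)=\inf\mathcal L-\mathcal L_0(\gamma)\ge0,$$

where the infimum is over all Gaussian VAEs with decoder variance $\gamma$.

### 2.1 Arbitrary Data

Let $B(x,\sigma)$ denote a closed ball. For $x\in\operatorname{supp}\mu$, the magnification of $\mu$ at $x$ is

$$\mu_{x,\sigma}(S)=\mu(x+\sigma S)/\mu(B(x,\sigma)).$$

A *blow-up limit* is a limit in distribution of the random measures $\mu_{X,\sigma_n}$, where $X\sim\mu$ and $\sigma_n\to0$. Measures carry the vague topology. Every sequence of scales tending to zero has a subsequence with such a limit (Appendix C).

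**Definition 2.** A *Gaussian sheet* is a measure $e^{P}\mathrm{Leb}_A$, where $A$ is an affine subspace, possibly a point, and $P$ is a polynomial of degree at most two that is bounded above on $A$. Equivalently, in suitable orthonormal coordinates it is a positive multiple of a product of Lebesgue, Gaussian and point measures.

**Theorem 1.** *We have $\lim_{\gamma\to0}\Delta(\gamma)=0$ if and only if every blow-up limit of $\mu$ is almost surely a Gaussian sheet. In that case latent dimension $d+1$ suffices.*

Proofs are given in the appendices. The condition holds for any density on a $C^1$ manifold, and for mixtures of such measures of different dimensions, because their magnifications converge almost everywhere to flat measures. It also holds for the singular but locally uniform measure of Freedman and Pitman (1990).

Integer dimension is not enough. Take the product of two copies of the uniform Cantor measure with ratio $1/4$, which has dimension one in $\mathbb R^2$. Its blow-up limits have no atoms. Their supports contain no line, since both coordinate projections have gaps of proportional length in every interval. Hence they are not sheets, and $\Delta(\gamma)\not\to0$.

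### 2.2 Data with a Well-Defined Dimension

For $0<s\le d$, we call $\mu$ *$s$-regular* (Ahlfors regular) if

$$C_\mu^{-1}r^s\le\mu(B(x,r))\le C_\mu r^s\qquad\text{for }x\in\operatorname{supp}\mu,\ 0<r\le1.$$

Examples include positive continuous densities on compact smooth manifolds, and the natural measures on the Cantor set and the Koch curve.

**Theorem 2.** *If $\mu$ is $s$-regular and $\sum_{n\ge1}\Delta(4^{-n})<\infty$, then $s$ is an integer and $\mu$ is carried by countably many $s$-dimensional $C^1$ submanifolds.*

For regular data, then, even the slow rate $\Delta(\gamma)=O(\log^{-2}(1/\gamma))$ requires manifold structure.

The closest earlier result is due to Shekhovtsov et al. (2022). Using a theorem of Arnold and Strauss (1991), they show that a Gaussian VAE whose encoder is exact at every $x$ must be linear. Their approximate version concerns finite spaces with probabilities bounded below, and they set aside the near-deterministic regime of Dai and Wipf. Our results treat that regime. They require only approximate accuracy, only on the data, and they are uniform in $\kappa$.

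## 3. Optimal Solutions in Non-Integer Dimension

When $s$ is not an integer, an accurate encoder must be paid for in likelihood. Put $k=\lceil s\rceil$ and, with $1/0=\infty$,

$$\Gamma(\gamma,\varepsilon)=\frac{d-s}{2}\log\gamma+\frac{k-s}{2}\log\min\Big\{\frac1\gamma,\ \log\Big(e+\frac1\varepsilon\Big)\Big\}.\tag{3}$$

**Theorem 3.** *Let $\mu$ be $s$-regular with $s$ not an integer. There is a constant $C$, depending only on $\mu$, such that the following hold for all $\gamma\in(0,1]$.*

*(i) Every Gaussian VAE with decoder variance $\gamma$ satisfies $\mathrm{NLL}\ge\Gamma(\gamma,K)-C$.*

*(ii) Suppose $\mu$ lies in a $k$-dimensional affine subspace, which is automatic if $s>d-1$. Then for every $\varepsilon\ge0$, some Gaussian VAE with decoder variance $\gamma$ has $K\le\varepsilon$ and $\mathrm{NLL}\le\Gamma(\gamma,\varepsilon)+C$.*

At $\varepsilon=0$, formula (3) equals $\frac{d-k}{2}\log\gamma$. An exact Gaussian posterior thus rounds the dimension up to the next integer. For positive $\varepsilon$, the model must in effect fill the holes of the data up to distance $\sqrt{\gamma\log(1/\varepsilon)}$.

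Part (ii) shows that $K\to0$ and $\mathrm{NLL}\to-\infty$ can hold together even on the Cantor set. The next theorem shows that such sequences fall infinitely far behind the optimum.

**Theorem 4.** *Let $\mu$ be $s$-regular.*

*(i) For $\gamma\le1$, both $\mathcal L_0(\gamma)$ and the optimal cost of a $\kappa$-simple VAE equal $\frac{d-s}2\log\gamma+O(1)$, uniformly in $\kappa\ge1$.*

*(ii) If $s$ is not an integer, then for every $b>0$ there are $\gamma_0,\varepsilon_0>0$ such that every Gaussian VAE with $\gamma\le\gamma_0$ and $\mathcal L\le\mathcal L_0(\gamma)+b$ has $K\ge\varepsilon_0$. In particular, $\liminf_{\gamma\to0}\Delta(\gamma)>0$.*

By (i), part (ii) applies to the optimal $\kappa$-simple solutions studied by Dai and Wipf (2019, Section 3). Their inference gap stays bounded away from zero, however fast $\kappa$ grows as $\gamma\to0$.

## 4. From One Stage to Two

The two-stage VAE fits a second simple VAE, with cost $\mathcal L'$, to the aggregated posterior $\bar q=\int q_x\,\mu(dx)$. Its output replaces the prior when sampling. The variational cost of the combined model is

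$$\mathcal L_2=\int\mathbb E_{q_x}\big[-\log p(x|z)+\log q_x(z)\big]\mu(dx)+\mathcal L',$$

which we consider whenever both terms are finite.

**Proposition 5.** *For first-stage variance $\gamma$, the infimum of $\mathcal L_2$ over both stages is $\mathcal L_0(\gamma)+\Delta(\gamma)$.*

Theorem 1 therefore identifies exactly the data on which the two-stage architecture can be asymptotically optimal. The lower bounds hold for separate and joint training alike. They also hold with further stages, since these only change $\Pi$.

## 5. Discussion

### 5.1 Connections with Existing Work

Several papers extend the analysis of Dai and Wipf within the manifold setting. Koehler et al. (2022) study asymptotic minima and implicit bias. Zheng et al. (2022) count active latent dimensions. Loaiza-Ganem et al. (2022) treat general topologies and two-step models. Reizinger et al. (2022) compute the limiting gap of a diagonal encoder for a smooth decoder. To our knowledge, no earlier work derives the geometry of the data from tightness of the cost.

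Problem (2) is the Lagrangian form of a rate–distortion problem, and the optimality conditions in Appendix A are classical (Csiszár, 1974; Lindsay, 1983). The leading term of $\mathcal L_0$ reflects the rate–distortion dimension (Kawabata and Dembo, 1994; Riegler et al., 2021). The blow-up method comes from geometric measure theory (Marstrand, 1964; Preiss, 1987). Lemma 6 is a quantitative relative of known limit theorems for Gaussian quadratic forms (Nourdin and Poly, 2012). Lemma 7 starts from the exponential-family comparison that underlies Shekhovtsov et al. (2022).

### 5.2 Scope of the Results

Our results concern the population objective and make no claim about training or perceptual quality. The excess $\Delta$ never exceeds a constant depending on $d$ (Appendix C.2), and we have not evaluated $\varepsilon_0$. The constructions for Theorems 1 and 3(ii) use a learned prior. We do not settle whether (3) is attained with a standard prior, or for data spanning more than $\lceil s\rceil$ dimensions.

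## Appendix A. Preliminaries

In Appendices A–C, constants $C$ depend only on $d$ unless stated otherwise. Afterwards they may depend on $\mu$.

Dividing $x$ and $f$ by $\sqrt\gamma$ changes neither $K$ nor $\mathcal L-\mathcal L_0$. We call the result *noise units*. In these units, let $g(x)=e^{-|x|^2/2}$, let $\nu$ be the law of $f(z)$ under $\Pi$, and put $Z=\nu*g$. Then

$$p_x(dz)=\frac{g(x-f(z))\,\Pi(dz)}{Z(x)},\qquad \mathrm{NLL}=\tfrac d2\log(2\pi\gamma)-\int\log Z\,d\mu .$$

Also $\mathcal L=\frac d2\log(2\pi\gamma)+\int\ell\,d\mu$, where

$$\ell(x)=\tfrac12\mathbb E_{q_x}|x-f(z)|^2+\mathrm{KL}[q_x\|\Pi]=-\log Z(x)+\mathrm{KL}[q_x\|p_x].\tag{4}$$

Let $F(\mu)=\min_\nu\int-\log(\nu*g)\,d\mu$. A minimizer $\nu^*$ exists by compactness, since projecting $\nu$ onto the convex hull of the data does not increase the objective. Put

$$Z^*=\nu^**g,\qquad\rho=\mu/Z^*,\qquad c=\rho*g,\qquad u=Z/Z^*.$$

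Differentiating the objective toward a point mass gives $c\le1$ everywhere. Since $\int c\,d\nu^*=1$, we have $c=1$ on $\operatorname{supp}\nu^*$. The bound $c\le1$ also gives $\rho(B(y,1))\le\sqrt e$ for every $y$.

Because $\int u\,d\mu=\int c\,d\nu$, the difference $\mathcal L-\mathcal L_0$ is the total mass of the nonnegative *error measure*

$$\mathcal E=\big(\mathrm{KL}[q_x\|p_x]+u-1-\log u\big)\mu+(1-c)\nu.\tag{5}$$

There is a radius $R_0=R_0(d)$ such that, for every $y$,

$$(\nu+\nu^*)(B(y,1))\le C\,(\mu+\mathcal E)(B(y,R_0)).\tag{6}$$

To see this, call the two balls $B$ and $B'$. If $c<1/2$ on $B$, then $\nu^*(B)=0$ and $\nu(B)\le2\mathcal E(B)$. Otherwise the uniform local bound on $\rho$ gives $\rho(B')\ge1/4$ for $R_0$ large. Hence

$$(\nu+\nu^*)(B)\le C\int_{B'}(Z+Z^*)\,d\rho=C\int_{B'}(u+1)\,d\mu .$$

Now use $u\le2(u-1-\log u)+2$.

## Appendix B. Nearly Gaussian Posteriors

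A *Gaussian quadratic* is a polynomial of degree at most two in a Gaussian vector of any finite dimension. After diagonalization it has the form

$$W=a+\sum_j\big(b_j\xi_j+\lambda_j(\xi_j^2-1)\big),$$

with independent standard normal $\xi_j$. Put $\lambda=\max_j|\lambda_j|$, $v^2=\operatorname{Var}W$ and $\Lambda(\theta)=\log\mathbb Ee^{\theta W}$. For $2|\theta|\lambda<1$,

$$\Lambda''(\theta)=\sum_j\left(\frac{b_j^2}{(1-2\theta\lambda_j)^3}+\frac{2\lambda_j^2}{(1-2\theta\lambda_j)^2}\right).\tag{7}$$

Each term is convex, so $\Lambda^{(4)}(0)\ge0$.

**Lemma 6.** *There are absolute constants $C_0,C$ with the following property. Let $\beta\ge1$, $h\ge\sqrt{C_0\beta}$ and $\eta=e^{-h^2}$. Suppose $\log\mathbb Ee^{\theta S}\le\beta(1+\theta^2)$ for all real $\theta$. Let $W$ be a Gaussian quadratic with $\mathbb P(|S-W|>\eta)\le\eta$. Then $\mathbb Ee^{2W}<\infty$ and*

$$|\log\mathbb Ee^S-\log\mathbb Ee^W|\le\eta^{1/4},\qquad\big|\log\mathbb Ee^W-\mathbb EW-\tfrac12\operatorname{Var}W\big|\le C\beta^{3/2}/h.$$

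*Proof.* Chernoff's bound gives $\mathbb P(|S|\ge t)\le2e^{\beta-t^2/(4\beta)}$ for $t\ge0$. Consequently, for $\beta\le b\le h^2$,

$$\mathbb P(|W|\ge t)\ge2e^{-b}\quad\Longrightarrow\quad t\le5\sqrt{\beta b}.\tag{8}$$

Choose $j$ with $|\lambda_j|=\lambda$ and condition on the other coordinates. The second difference of $W$ in $\xi_j$ with step $h$ is $2\lambda_jh^2$. So for each $y\in[0,1]$, we have $|W|\ge\lambda h^2/2$ at one of $\xi_j=y-h,\,y,\,y+h$. Therefore

$$\mathbb P(|W|\ge\lambda h^2/2)\ge(2\pi)^{-1/2}e^{-(h+1)^2/2}\ge2e^{-h^2}.$$

By (8), $\lambda\le10\sqrt\beta/h\le1/16$ when $C_0$ is large. Formula (7) then gives

$$\tfrac14\theta^2v^2\le\Lambda(\theta)-\theta a\le\tfrac54\theta^2v^2\qquad(|\theta|\le2).$$

If $v>3\sqrt\beta$, take $\theta=\pm3\sqrt\beta/v$ with $\theta a\ge0$. The variable $e^{\theta(W-a)}$ has mean at least $e^{9\beta/4}$ and second moment at most $e^{45\beta}$. The Paley–Zygmund inequality gives

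$$\mathbb P(|W|\ge v\sqrt\beta/2)\ge e^{-45\beta}/4\ge2e^{-48\beta}.$$

Thus $v\le C\sqrt\beta$ in all cases, by (8). Chebyshev's inequality and (8) with $b=\beta$ then give $|a|\le C\beta$.

It follows that $\mathbb Ee^W\ge e^{-C\beta}$, and that $\mathbb Ee^{2W}$ and $\mathbb Ee^{2S}$ are at most $e^{C\beta}$. By Cauchy–Schwarz,

$$|\mathbb Ee^S-\mathbb Ee^W|\le(e^\eta-1)\mathbb Ee^W+\sqrt\eta\,\big(\|e^S\|_2+\|e^W\|_2\big)\le\sqrt\eta\,e^{C\beta}\,\mathbb Ee^W.$$

This proves the first estimate for $C_0$ large. The second follows from $|\Lambda''-v^2|\le C\lambda v^2$ on $[0,1]$. ∎

**Lemma 7.** *There is $C_1=C_1(d)\ge1$ with the following property. Let $R\ge1$, $1\le k\le d$ and $0<\delta\le e^{-C_1R^2}$. Suppose that $x_0,\dots,x_k\in B(x_0,R)$ satisfy $\mathrm{KL}[q_{x_i}\|p_{x_i}]\le\delta$, and that*

$$Z(x_0+y)\le Z(x_0)\,e^{R^2+|y|^2/2}\qquad\text{for all }y\in\mathbb R^d.\tag{9}$$

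*Put $x(t)=x_0+\sum_it_i(x_i-x_0)$ and $T=[-2^d,2^d]^k$. Then, uniformly on $T$, the function $\log Z(x(t))$ is*

*(i) within $1$ of a smooth function $\Phi$ whose fourth derivative along every line is nonnegative;*

*(ii) within $CR^3/\sqrt{\log(1/\delta)}$ of a polynomial of degree at most two.*

*Proof.* Take $x_0=0$. Write $p_i,q_i$ for the posterior and encoder at $x_i$, and also for their densities with respect to $\Pi$. Let $z\sim p_0$ and $Y=f(z)$. By (9),

$$\mathbb Ee^{y\cdot Y}=e^{|y|^2/2}Z(y)/Z(0)\le e^{R^2+|y|^2}.$$

Since $p_i/p_0=e^{x_i\cdot f}/\mathbb Ee^{x_i\cdot Y}$, we obtain $\mathbb E_{p_0}[p_0/p_i]\le e^{4R^2}$.

Let $D_i=\{|q_i-p_i|>\delta^{1/4}p_i\}$. Pinsker's inequality gives $p_i(D_i)\le\sqrt2\,\delta^{1/4}$. Cauchy–Schwarz then gives $p_0(D_i)\le2\delta^{1/8}e^{2R^2}$. Almost everywhere outside $D_0\cup D_i$, the function $x_i\cdot f$ is within $4\delta^{1/4}$ of

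$$w_i=\log(dq_i/dq_0)+\log\mathbb Ee^{x_i\cdot Y}.$$

Because both encoders are Gaussian, $w_i$ is a polynomial of degree at most two.

Couple $z$ with $z'\sim q_0$ so that $\mathbb P(z\ne z')\le\sqrt\delta$, and put $W(t)=\sum_it_iw_i(z')$. For $t\in T$ and $C_1$ large, Lemma 6 applies to $S=x(t)\cdot Y$ and $W(t)$, with $\beta=(d2^dR)^2$ and $\eta=\delta^{1/10}$. Hence $\log Z(x(t))$ is within $\delta^{1/40}$ of

$$\Phi(t)=\log Z(0)+\log\mathbb Ee^{W(t)}-\tfrac12|x(t)|^2.$$

This function is finite on $2T$, so it is smooth near $T$. Tilting the law of $z'$ by $e^{W(t)}$ gives another Gaussian law. Every directional fourth derivative of $\Phi$ is therefore $\Lambda^{(4)}(0)$ for some Gaussian quadratic, which proves (i). Part (ii) follows from the second estimate of Lemma 6, since $\mathbb EW(t)$ is linear in $t$ and $\operatorname{Var}W(t)$ is quadratic. ∎

## Appendix C. Proof of Theorem 1

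For a measure $\zeta$, define $\|\zeta\|=\int(1+|y|)^{-d-1}\zeta(dy)$ and

$$\|\zeta\|_{x,\sigma}=\frac1{\mu(B(x,\sigma))}\int\Big(1+\frac{|y-x|}\sigma\Big)^{-d-1}\zeta(dy).$$

On any cube $Q$ of diameter $\sigma$, we have $\int_Q\mu(dx)/\mu(B(x,\sigma))\le1$. Summing over a grid gives

$$\int\|\zeta\|_{x,\sigma}\,\mu(dx)\le C\,\zeta(\mathbb R^d).\tag{10}$$

The sets $\{\zeta:\|\zeta\|\le N\}$ are vaguely compact, and $\|\mu_{x,\sigma}\|=\|\mu\|_{x,\sigma}$. So the laws of $\mu_{X,\sigma}$ are tight.

### C.1 Vanishing Excess Forces Gaussian Sheets

For each $\sigma$, fix a Gaussian VAE with variance $\sigma^2$ and

$$\mathcal L-\mathcal L_0\le\epsilon(\sigma):=\Delta(\sigma^2)+\sigma.$$

Let $\mathcal E_\sigma$ be its error measure in the original units.

**Lemma 8.** *Suppose that $\mu_{x_n,\sigma_n}\to m$, that $\|\mu\|_{x_n,\sigma_n}\le N$, and that $\|\mathcal E_{2^{-j}\sigma_n}\|_{x_n,\sigma_n}\to0$ for every integer $j\ge0$. Then $m$ is a Gaussian sheet.*

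*Proof.* We have $m(B(0,1))\ge1$, so $m\ne0$. Let $m_j$ be the image of $m$ under $y\mapsto2^jy$, and let $A_j$ be the affine hull of its support.

*Step 1: limits at one scale.* Fix $j$ and use the model at scale $2^{-j}\sigma_n$, in noise units with origin $x_n$. Divide $\mu,\nu,\nu^*,\mathcal E$ by the original mass $\mu(B(x_n,\sigma_n))$, and call the results $\mu_n,\nu_n,\nu_n^*,\mathcal E_n$. This division leaves $\rho_n,c_n,u_n$ and condition (9) unchanged.

Now $\mu_n\to m_j$, $\|\mu_n\|\le N$ and $\|\mathcal E_n\|\to0$. By (6), $\|\nu_n+\nu_n^*\|\le CN$ for large $n$. Pass to a subsequence along which $\nu_n,\nu_n^*,\rho_n$ converge vaguely to $\nu,\nu^*,\rho$. The weighted bounds imply that their convolutions with $g$ converge locally uniformly to $Z,Z^*,c$.

Thus $m_j=Z^*\rho$ and $c\le1$. Since $m_j\ne0$, we have $Z^*>0$ everywhere. By (5) and $\|\mathcal E_n\|\to0$, we get $Z=Z^*$ on $\operatorname{supp}m_j$ and $c=1$ on $\operatorname{supp}\nu$. In particular, $m_j=Z\rho$ and $Z>0$.

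The measure $\rho$ is carried by $A_j$, so $c(y)\le e^{-\operatorname{dist}(y,A_j)^2/2}$. Hence $V_j:=\operatorname{supp}\nu$ is contained in $A_j$.

*Step 2: $V_j$ is affine.* If $A_j$ is a point, the lemma is immediate. Otherwise choose an affine basis of $A_j$ in $\operatorname{supp}m_j$. By (5), each basis point is a limit of points at which the encoder's KL error tends to zero.

We have $Z_n(y)\le CN(1+|y|)^{d+1}$, and $Z_n\to Z>0$ locally uniformly. So Lemma 7 applies with $R$ fixed and $\delta\to0$. By part (ii), $\log Z$ is a polynomial of degree at most two on an open subset of $A_j$. By analyticity, this holds on all of $A_j$.

Place the origin in $A_j$ for the rest of this step. The function $e^{|y|^2/2}Z(y)$ is the Laplace transform of $g\nu$. Therefore $g\nu$ is a multiple of a possibly degenerate Gaussian law, and $V_j$ is an affine subspace.

If $V_j=A_j$, then $\rho*g=1$ on $A_j$. Uniqueness of Laplace transforms makes $\rho$ a multiple of $\mathrm{Leb}_{A_j}$. The polynomial $\log Z$ is bounded above on $A_j$, because $Z$ grows at most polynomially. So $m_j=Z\rho$ is a sheet, and so is $m$.

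*Step 3: $V_j=A_j$ for large $j$.* Let $a\in\operatorname{supp}m$ and $r>0$. Suppose that $\operatorname{dist}(a,2^{-j}V_j)\ge2r$. On the ball $B(2^ja,2^jr)$ we then have

$$Z(y)\le e^{-4^jr^2/4}\int e^{-|y-y'|^2/4}\nu(dy')\le CN(1+|y|)^{d+1}e^{-4^jr^2/4}.$$

This ball has $\rho$-mass at most $C(1+2^jr)^d$. Its $m_j$-mass is $m(B(a,r))>0$, independently of $j$. Since $m_j=Z\rho$, the supposition can hold for only finitely many $j$.

Thus the affine subspaces $2^{-j}V_j\subseteq A_0$ approach every point of an affine basis of $A_0$. They equal $A_0$ for large $j$. ∎

Now assume that $\Delta(\gamma)\to0$, and take a blow-up limit along $\sigma_n$. Put

$$N_n(x)=\|\mu\|_{x,\sigma_n}+\sum_{j\ge0}2^{-j}\,\frac{\|\mathcal E_{2^{-j}\sigma_n}\|_{x,\sigma_n}}{\epsilon(2^{-j}\sigma_n)}.$$

By (10), $\mathbb EN_n(X)\le C$. Along a subsequence, the pairs $(\mu_{X,\sigma_n},N_n(X))$ therefore converge in distribution. Every point $(m,N)$ in the support of the limiting law is a subsequential limit of pairs $(\mu_{x_n,\sigma_n},N_n(x_n))$. Since $\epsilon(\sigma)\to0$, Lemma 8 shows that $m$ is a sheet. This proves necessity.

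### C.2 Reduction to Cubes

Work in noise units. For a compactly supported probability measure $\zeta$, let $G_\kappa(\zeta)=\inf\int\ell\,d\zeta$ over Gaussian VAEs of latent dimension at most $\kappa$. Unused standard normal coordinates can be added at no cost. Put $\Delta_\kappa=G_\kappa-F$, and write $\zeta_Q$ for $\zeta$ conditioned on $Q$.

Take a grid of side $L$ with a uniformly random shift, and let $Q$ be the cube containing $X\sim\mu$. We claim that

$$\Delta_{\kappa+1}(\mu)\le\mathbb E\,\Delta_\kappa(\mu_Q)+\delta_L,\qquad\delta_L=d\big(\sqrt{d/L}+\log\coth(\sqrt L/2)\big).\tag{11}$$

Fix the shift and number the cubes of positive mass $Q_1,Q_2,\dots$. Choose a model for each $\mu_{Q_i}$. By projection, its decoder may be taken to have values in $\overline{Q_i}$. Append a latent coordinate with encoder law $\mathcal N(i,\omega^2)$ on $Q_i$, and use the prior $\sum_i\mu(Q_i)\,\Pi_i\otimes\mathcal N(i,\omega^2)$. Decode with the model whose number is nearest to the new coordinate. Letting $\omega\to0$ gives

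$$G_{\kappa+1}(\mu)\le H(Q)+\sum_i\mu(Q_i)G_\kappa(\mu_{Q_i}).$$

By the Gibbs variational principle, $F(\mu)$ is the minimum of $I(X;Y)+\frac12\mathbb E|X-Y|^2$ over joint laws with $X\sim\mu$. The minimum is attained by $g(x-y)\rho(dx)\nu^*(dy)$. On $\operatorname{supp}\nu^*$ the function $c$ is maximal, so its Laplacian $\int(|x-y|^2-d)g(x-y)\rho(dx)$ is nonpositive. Hence $\mathbb E|X-Y|^2\le d$. The chain rule gives

$$F(\mu)\ge H(Q)-H(Q|Y)+\sum_i\mu(Q_i)F(\mu_{Q_i}).$$

Let $D\in\mathbb Z^d$ be the difference between the grid indices of $X$ and $Y$. Comparison with the law proportional to $e^{-\sqrt L|D|_1}$ gives

$$H(Q|Y)\le H(D)\le\sqrt L\,\mathbb E|D|_1+d\log\coth(\sqrt L/2).$$

On averaging over the shift, $\mathbb E|D_i|=\mathbb E|X_i-Y_i|/L\le\sqrt d/L$. This proves (11).

The same argument with $L=1$ and constant local decoders gives $\Delta_d(\zeta)\le\Delta_1(\zeta)\le d/2+\delta_1$ for every $\zeta$.

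Finally, $\Delta_d$ is weakly continuous on the probability measures of a fixed closed cube. Indeed, $F$ and $G_d$ are infima of $\int\varphi\,d\zeta$ over uniformly Lipschitz families. For $F$, take $\varphi=-\log(\nu*g)$ with $\nu$ carried by the cube. For $G_d$, take

$$\varphi(x)=\inf_{q\text{ Gaussian}}\big\{\tfrac12\mathbb E_q|x-f|^2+\mathrm{KL}[q\|\Pi]\big\},$$

with $f$ valued in the cube, discarding priors for which this is infinite. The Lipschitz bound shows that encoders with finitely many values approach this infimum uniformly.

### C.3 Gaussian Sheets Give Vanishing Excess

Let $U$ be uniform on $[0,1]^d$, and put $\Psi_L(m)=\mathbb E\,\Delta_d(m_{L([0,1]^d-U)})$, with cubes of mass zero contributing zero. By Appendix C.2, $\Psi_L$ is bounded uniformly in $L$. It is continuous at every $m$ with $0\in\operatorname{supp}m$, because almost every such cube has positive mass and null boundary.

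Blow-up limits almost surely have $0$ in their support. Indeed, (10) gives $\mathbb E[1/\mu_{X,\sigma}(B(0,a))]\le Ca^{-d-1}$ for $a<1$, and this bound passes to the limit by lower semicontinuity.

Along a sequence $\sigma_n$ with blow-up limit $\mathfrak m$, inequality (11) therefore bounds the limiting excess in latent dimension $d+1$ by $\mathbb E\Psi_L(\mathfrak m)+\delta_L$. We have $\delta_L\to0$ as $L\to\infty$. By bounded convergence, it remains to show that $\Delta_d(m_Q)\to0$ when $m$ is a sheet, $Q=LQ_1$, and $Q_1$ is a unit cube with $0$ in its interior.

After a rotation and normalization, write

$$m=\mathrm{Leb}_k\otimes\bigotimes_{i>k}\mathcal N(a_i,s_i^2),\qquad\nu=\mathrm{Leb}_k\otimes\bigotimes_{i>k}\mathcal N\big(a_i,(s_i^2-1)_+\big),$$

where $s_i\ge0$. Put $Z=\nu*g$. The function $(m/Z)*g$ is a product over coordinates. Its factors equal $1$, except that a coordinate with $s_i<1$ contributes $e^{-(1-s_i^2)(y_i-a_i)^2/2}$. So $(m/Z)*g\le1$, and Jensen's inequality gives

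$$F(m_Q)\ge-\int\log Z\,dm_Q+\log m(Q).$$

Use the affine space $\operatorname{supp}\nu$ as latent space, with $f$ the inclusion. Take the Gaussian encoder $q_x(dy)=g(x-y)\nu(dy)/Z(x)$. Take the prior proportional to $w\nu$, where $w(y)=e^{-\operatorname{dist}(y,Q)/\sqrt L}$. By (4),

$$\Delta_d(m_Q)\le\log\frac{\int w\,d\nu}{m(Q)}+\frac1{\sqrt L}\int\mathbb E_{q_x}|x-y|\,m_Q(dx).$$

Rescale the first $k$ coordinates by $L$. By dominated convergence, $L^{-k}m(Q)$ and $L^{-k}\int w\,d\nu$ both tend to the $k$-volume of $Q_1\cap(\mathbb R^k\times\{0\})$. This volume is positive, and equals $1$ if $k=0$. Also $\mathbb E_{q_x}|x-y|\le C_m(1+|x_{>k}|)$, so the last integral stays bounded. Both terms tend to zero, which proves Theorem 1. ∎

## Appendix D. Proof of Theorem 2

We use the Marstrand–Mattila criterion (Mattila, 1995, Chapter 16). Let $s$ be an integer, and suppose that the lower and upper $s$-densities of $\mu$ are positive and finite almost everywhere. Suppose also that at almost every point, every tangent measure is a multiple of Lebesgue measure on an $s$-plane. Then $\mu$ is carried by countably many $s$-dimensional $C^1$ submanifolds.

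By assumption, $\sum_n\epsilon(2^{-n})<\infty$. So (10) shows that for almost every $x$ and every $j$,

$$\sum_n\|\mathcal E_{2^{-n-j}}\|_{x,2^{-n}}<\infty.$$

Regularity gives $\|\mu\|_{x,2^{-n}}\le C$. By Lemma 8, every subsequential limit $m$ of $\mu_{x,2^{-n}}$ is a sheet.

Regularity also gives $m(B(0,r))\asymp r^s$ for all $r>0$. For a sheet on $A\ni0$ with $k$ Lebesgue factors, this mass has order $r^{\dim A}$ as $r\to0$ and order $r^k$ as $r\to\infty$. Thus $\dim A=k=s$, and $m$ is a multiple of $\mathrm{Leb}_A$. Every tangent measure at $x$ is a multiple of a dilate of such an $m$, so the criterion applies. ∎

## Appendix E. Proof of Theorem 3

Work in noise units and put $\alpha=\gamma^{s/2}$. Every ball of radius $r$ has mass at most $C\alpha r^s$. For $r\le\gamma^{-1/2}$, at most $C/(\alpha r^s)$ grid cubes of diameter $r$ meet the support. Define

$$M=\int\log(\alpha/Z)\,d\mu,\qquad R_*^2=\min\{1/\gamma,\log(e+1/K)\}.$$

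Then $\mathrm{NLL}=\frac{d-s}2\log\gamma+M+\frac d2\log2\pi$. The mass bound gives $\int Z\,d\mu\le C\alpha$, and hence

$$\int\log_+(Z/\alpha)\,d\mu\le C,\qquad M\ge-C.\tag{12}$$

### E.1 The Lower Bound

Put $R=R_*/\sqrt{3C_1}$. We must prove $M\ge(k-s)\log R-C$. By (12), we may assume that $R$ exceeds a large constant. We may also assume that $M\le\log R$. With $\delta=e^{-C_1R^2}$, we then have $K\le\delta^2$.

*Step 1: a random simplex.* Partition space into cubes of diameter $R$. Choose a cube $Q$ with probability $\mu(Q)$, and draw $X_0,\dots,X_k$ independently from $\mu_Q$. Each $X_i$ has law $\mu$. Let $\mathcal G$ be the event that these points satisfy the hypotheses of Lemma 7.

The KL condition fails with probability at most $(k+1)\delta$. For (9), put $\tilde Z(x)=\int e^{-|x-y|^2/4}\nu(dy)$. Then

$$Z(x+y)\le e^{|y|^2/2}\tilde Z(x),\qquad\int\tilde Z\,d\mu\le C\alpha.$$

So $\log(\tilde Z/Z)$ is nonnegative with mean at most $M+C$, and (9) holds wherever it is at most $R^2$. Markov's inequality gives

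$$\mathbb P(\mathcal G^c)\le C(\log R)/R^2.\tag{13}$$

*Step 2: from vertices to volume.* Let $I=[\frac{1-\sqrt3}2,\frac{1+\sqrt3}2]$. If $\varphi^{(4)}\ge0$ on $I$, then

$$\tfrac12\big(\varphi(0)+\varphi(1)\big)\le\frac1{|I|}\int_I\varphi.\tag{14}$$

This is the two-point Gauss quadrature inequality. It holds with equality for cubics, and $\varphi$ dominates its cubic Hermite interpolant at $0$ and $1$.

Let $U_1,\dots,U_k$ be independent and uniform on $I$, and let $e_j$ be the standard basis vectors. Set

$$t^0=0,\qquad t^j=(1-U_j)t^{j-1}+U_je_j.$$

All these points lie in $T$. On $\mathcal G$, apply (14) to the function $\Phi$ of Lemma 7:

$$\mathbb E_U\Phi(t^j)\ge\tfrac12\mathbb E_U\Phi(t^{j-1})+\tfrac12\Phi(e_j).$$

Iterating gives fixed positive weights $\omega_i$, with sum one, such that

$$\sum_{i=0}^k\omega_i\log Z(X_i)\le\mathbb E_U\log Z(x(t^k))+2.$$

The map $U\mapsto t^k$ is injective off a null set, with Jacobian $\prod_j(1-U_j)^{j-1}$. So $t^k$ has finite differential entropy, depending only on $k$. By Jensen's inequality, the right side above is at most $\log\int_TZ(x(t))\,dt+C$.

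Let $D_j\le R$ be the distance from $X_j$ to the affine hull of $X_0,\dots,X_{j-1}$. The Jacobian of $t\mapsto x(t)$ is $\prod_jD_j$. The set $x(T)$ lies in the $d2^dR$-neighborhood $\hat Q$ of $Q$. Splitting $g$ into two equal factors gives

$$\int_TZ(x(t))\,dt\le\frac{CJ_Q}{\prod_jD_j},\qquad J_Q=\int e^{-\operatorname{dist}(y,\hat Q)^2/4}\nu(dy).$$

Thus, on $\mathcal G$,

$$\sum_i\omega_i\log\frac{Z(X_i)}\alpha\le-(k-s)\log R+\log_+\frac{J_Q}{\alpha R^s}+\sum_{j=1}^k\log\frac R{D_j}+C.\tag{15}$$

*Step 3: averaging.* Since $R\ge1$ and $\nu$ is a probability measure, $\sum_QJ_Q\le C$. Hence $\mathbb EJ_Q=\sum_Q\mu(Q)J_Q\le C\alpha R^s$.

Let $0<a\le1$. The part of $Q$ within distance $aR$ of an affine subspace of dimension at most $k-1$ is covered by $Ca^{1-k}$ balls of radius $aR$. Its mass is at most $C\alpha R^sa^{s-k+1}$. Summing over the at most $C/(\alpha R^s)$ cubes gives

$$\mathbb P(D_j\le aR)\le Ca^{s-k+1}.$$

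Since $s>k-1$, we have $D_j>0$ almost surely and $\mathbb E\log(R/D_j)\le C$.

The left side of (15) has expectation $-M$. By (12), the event $\mathcal G^c$ contributes at most $C$ to this expectation. Therefore

$$-M\le-(k-s)\,\mathbb P(\mathcal G)\log R+C.$$

Together with (13), this proves (i).

### E.2 A Matching Construction

Now put $R^2=\min\{1/\gamma,\log(e+1/\varepsilon)\}$. Identify the subspace containing the data with $\mathbb R^k$, and let $f$ be its inclusion.

If $R^2=1/\gamma$, use the prior $\mathcal N(a,R^2I)$ with $a\in\operatorname{supp}\mu$, and the exact Gaussian posterior. Then $K=0$ and $Z\ge R^{-k}/C$ on the support. Hence $M\le(k-s)\log R+C$.

Otherwise take $q_x=\mathcal N(x,I)$ and a prior density proportional to

$$w(z)=\exp\big(-(\operatorname{dist}(z,\operatorname{supp}\mu)-bR)_+\big).$$

Here $b=b(k)$ is chosen so that $\mathbb E(|\xi|-bR)_+\le e^{-R^2}$ for all $R\ge1$, where $\xi\sim\mathcal N(0,I_k)$. The covering bound gives $\int w\le CR^{k-s}/\alpha$.

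Put $\ell_0=\log\int w-\frac k2\log2\pi$. Using $w\le1$ and (4), on the support we have

$$\ell_0\le-\log Z(x)\le\ell(x)\le\ell_0+e^{-R^2}.$$

So $K\le e^{-R^2}\le\varepsilon$ and $M\le(k-s)\log R+C$. ∎

## Appendix F. Proof of Theorem 4

The bound (12) holds for every $\nu$ and also for integer $s$. It gives $\mathcal L_0(\gamma)\ge\frac{d-s}2\log\gamma-C$. For the upper bound in (i), it suffices to construct a $1$-simple VAE.

In the original units, subdivide a fixed cube containing the data dyadically, until the side length is at most $\sqrt\gamma$. The cubes of positive mass form a tree with at most $C\gamma^{-s/2}$ nodes. Assign a unit interval to each leaf. Assign to each other node the concatenation of its children's intervals, with one new unit interval at each end. The root interval has length $n\le C\gamma^{-s/2}$.

On each unit interval, let $f$ be the center of the cube that introduced it. Outside the root interval, let $f$ be the center of the root. Encode $x$ as the midpoint of its leaf interval plus $\xi\sim\mathcal N(0,1)$. If $|\xi|\le i$, the decoded point lies in the $i$-th ancestor of the leaf, or in the root if there is no such ancestor. Hence

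$$\mathbb E|x-f(z)|^2\le d\gamma\,\mathbb E4^{|\xi|+1}\le C\gamma.$$

Rescale the root interval to $[0,1]$. The KL divergence from each encoder to $\mathcal N(0,1)$ is then at most $\log n+\frac12$. So $\mathcal L\le\frac{d-s}2\log\gamma+C$. The encoder variance is constant and both mean functions are bounded, so smooth approximations of them change the cost arbitrarily little. This proves (i), also for the differentiable models of Dai and Wipf.

For (ii), part (i) and Theorem 3(i) give

$$\min\{1/\gamma,\log(e+1/K)\}\le Ce^{2b/(k-s)}.$$

For small $\gamma$, the second entry must satisfy this bound, so $K\ge\varepsilon_0$. Since $\mathcal L-\mathcal L_0\ge K$, it follows that $\Delta(\gamma)\ge\min\{b,\varepsilon_0\}$. ∎

## Appendix G. Proof of Proposition 5

Let $\Pi$ be the density generated by the second stage. Then $\mathcal L'\ge-\mathbb E_{\bar q}\log\Pi$. So $\mathcal L_2$ is at least the cost of the Gaussian VAE with prior $\Pi$.

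Conversely, by Appendix C.2 we may restrict attention to encoders with finitely many values. Then $\bar q$ is a finite Gaussian mixture, and it is the best prior. It suffices to make $\mathcal L'$ approach $-\mathbb E_{\bar q}\log\bar q$.

Let $\phi$ be the standard Gaussian density, and let $\psi$ be a fixed smooth, compactly supported probability density. Let $\chi$ be a smooth, compactly supported cutoff with values in $[0,1]$. Put

$$\Pi'=\chi\bar q+(1-\chi)\phi+\psi\int\chi(\phi-\bar q).$$

As the region where $\chi=1$ exhausts $\mathbb R^\kappa$, this is eventually a positive density. Dominated convergence gives $\mathrm{KL}[\bar q\|\Pi']\to0$.

We use the compactly supported form of Moser's (1965) theorem: two smooth positive probability densities that agree outside a compact set are related by a smooth diffeomorphism equal to the identity outside a compact set. Let $\varphi$ be such a map taking $\phi$ to $\Pi'$.

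As in Dai and Wipf's construction, use the decoder $\mathcal N(\varphi(\cdot),\gamma'I)$ and the encoder $\mathcal N(y,\gamma'(J^\top J)^{-1})$, where $y=\varphi^{-1}(z)$ and $J=D\varphi(y)$. Both $J^{-1}$ and $D^2\varphi$ are bounded. By Taylor's theorem, the cost at $z$ converges uniformly, as $\gamma'\to0$, to

$$\tfrac\kappa2\log2\pi+\tfrac12|y|^2+\log|\det J|=-\log\Pi'(z).$$

Integrating against $\bar q$ completes the proof. ∎

## References

B. C. Arnold and D. J. Strauss. Bivariate distributions with conditionals in prescribed exponential families. *Journal of the Royal Statistical Society B*, 53, 1991.

I. Csiszár. On an extremum problem of information theory. *Studia Scientiarum Mathematicarum Hungarica*, 9, 1974.

B. Dai and D. Wipf. Diagnosing and enhancing VAE models. arXiv:1903.05789, 2019.

D. Freedman and J. Pitman. A measure which is singular and uniformly locally uniform. *Proceedings of the AMS*, 108, 1990.

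T. Kawabata and A. Dembo. The rate-distortion dimension of sets and measures. *IEEE Transactions on Information Theory*, 40, 1994.

D. Kingma and M. Welling. Auto-encoding variational Bayes. *ICLR*, 2014.

F. Koehler, V. Mehta, C. Zhou, and A. Risteski. Variational autoencoders in the presence of low-dimensional data: landscape and implicit bias. *ICLR*, 2022.

B. G. Lindsay. The geometry of mixture likelihoods: a general theory. *Annals of Statistics*, 11, 1983.

G. Loaiza-Ganem, B. L. Ross, J. C. Cresswell, and A. L. Caterini. Diagnosing and fixing manifold overfitting in deep generative models. *TMLR*, 2022.

J. M. Marstrand. The $(\varphi,s)$ regular subsets of $n$-space. *Transactions of the AMS*, 113, 1964.

P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.

J. Moser. On the volume elements on a manifold. *Transactions of the AMS*, 120, 1965.

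I. Nourdin and G. Poly. Convergence in law in the second Wiener/Wigner chaos. *Electronic Communications in Probability*, 17, 2012.

D. Preiss. Geometry of measures in $\mathbb R^n$: distribution, rectifiability, and densities. *Annals of Mathematics*, 125, 1987.

P. Reizinger et al. Embrace the gap: VAEs perform independent mechanism analysis. *NeurIPS*, 2022.

D. J. Rezende, S. Mohamed, and D. Wierstra. Stochastic backpropagation and approximate inference in deep generative models. *ICML*, 2014.

E. Riegler, H. Bölcskei, and G. Koliander. Lossy compression of general random variables. arXiv:2111.12312, 2021.

A. Shekhovtsov, D. Schlesinger, and B. Flach. VAE approximation error: ELBO and exponential families. *ICLR*, 2022.

Y. Zheng, T. He, Y. Qiu, and D. Wipf. Learning manifold dimensions with conditional variational autoencoders. *NeurIPS*, 2022.
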